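\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newenvironment{proofsketch}{\begin{trivlist}\item[\hskip\labelsep{\bfseries Proof Sketch}]}{\end{trivlist}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\title{Bayesian Prediction with Log-Loss Matches Every Strategy\\ up to a Polylogarithmic Change of Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider sequential prediction under logarithmic loss against a class of i.i.d.\ experts. \citet{BGHHK} found that Bayesian prediction with Jeffreys prior is exactly minimax in only three one-dimensional exponential families. We show that Bayesian prediction is optimal in far greater generality once the horizons being compared may differ slightly. Take any i.i.d.\ model with finite minimax regret, parametric or not, and any strategy $Q$ for $N$ rounds. If $N\ge Cn\ln^3n$, some Bayesian mixture of i.i.d.\ distributions has worst-case regret after $n$ rounds at most that of $Q$ after $N$ rounds plus $o(1)$ nats. This holds against every expert simultaneously. For models with bounded likelihood ratios the threshold is of order $n\ln n$: the largest possible excess regret is $n\exp(-\Theta(N/n))$, up to constant factors. The classical finite de Finetti argument needs $N\gg n^2$. We also obtain a single prior that works for all horizons.
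\end{abstract}

\section{Introduction}

In online learning with logarithmic loss, a forecaster sees outcomes $x_1,x_2,\ldots$ in turn. Before each one it announces a distribution $q(\cdot\mid x^{t-1})$, and it then pays $-\ln q(x_t\mid x^{t-1})$. Its \emph{regret} against an expert is its total loss minus that of the expert, on the worst data sequence. Our experts are i.i.d.\ distributions, and we call a set of them a \emph{model}. Nothing is assumed about the data.

When the number of rounds is known, the minimax strategy is normalized maximum likelihood (NML) \citep{Shtarkov}. Its predictions depend on the horizon and involve a sum over all continuations of the data. A Bayesian strategy has neither feature, so it is important to know when Bayesian strategies are optimal. \citet{HB} tied exact optimality to the exchangeability of sequential NML. \citet{BGHHK} then proved that, among one-dimensional exponential families, this occurs only for the Gaussian, Gamma and Tweedie $3/2$ families, and only for conditional regret. \citet{BRW} represented NML as a mixture of experts, but with weights that may be negative. For smooth parametric models, suitable priors are asymptotically minimax \citep{XB,TB}; outside exponential families, \citet{TB} achieve this by putting some mass outside the model. These positive results rest on Laplace approximation. For large classes, mixing over the experts can be suboptimal even in rate \citep{CL}.

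This leaves the general question: how much does a forecaster give up by being Bayesian? If regret is averaged over data drawn from the expert, nothing is lost, in any model \citep{Haussler,Ryabko}. For individual sequences we know of no comparable published theorem. The question has a second reading. By de Finetti's theorem, the Bayesian strategies are exactly those that are horizon-independent and exchangeable. We are therefore asking whether the guarantees of a finite-horizon strategy can be reproduced by an infinitely exchangeable one. The finite de Finetti theorem of \citet{DF} does this when the horizon is reduced from $N$ to about $\sqrt N$. That reduction doubles the leading term for parametric models, and gives no sublinear bound when the regret grows like $\sqrt N$ or faster.

In this paper we show that a polylogarithmic reduction is enough, in every model for which NML exists. The Bayesian strategy loses no constant factor and only $o(1)$ nats. It matches not just NML but any given strategy, expert by expert. In this sense Bayesian strategies form a complete class for individual sequences. For bounded likelihood ratios, a reduction by a factor of order $\ln n$ is sufficient, and we show that it is necessary. No smoothness, dimension or entropy condition is used.

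The proof borrows an idea from the theory of thresholds for random sets \citep{ALWZ,FKNP}. In the version of \citet{MNSZ}, a set is hidden in a random sample and then redrawn from its posterior, and this is repeated logarithmically many times. Posterior resampling has also been applied to suprema of Gaussian and Bernoulli processes \citep{Zadik,LZ}. In the threshold problem, the sample only needs to contain the set. Here every point of the sample affects the likelihood, and the main work is to construct a resampling step that loses no likelihood on average.

Section~\ref{sec:setup} fixes notation. Section~\ref{sec:main} develops the argument and ends with the main result, Theorem~\ref{thm:main}. Section~\ref{sec:disc} lists what remains open. Proofs that are only outlined in Section~\ref{sec:main} are given in full in the appendix.

\section{Set-Up}\label{sec:setup}

The outcome space $\X$ is a standard Borel space. A \emph{strategy} for $N$ rounds is a probability measure $Q$ on $\X^N$; it predicts with its conditional distributions. An \emph{expert} is a probability measure $P$ on $\X$, and
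\[
\Reg_N(Q,P)=\ln\inf\{a: P^N\le aQ\}\in[0,\infty].
\]
For countable $\X$ this is $\sup_{x^N}\ln(P^N(x^N)/Q(x^N))$. In general it is the essential supremum of the log density ratio. The minimax regret of a nonempty model $\M$ is
\[
R_N=\inf_Q\sup_{P\in\M}\Reg_N(Q,P).
\]
When finite, it is the logarithm of the Shtarkov integral and is attained by NML.

The inequality $P^N\le aQ$ is preserved when the same Markov kernel is applied to both sides. In particular, regret is nondecreasing in the number of rounds. Restarting a strategy gives $R_N\le\lceil N/n\rceil R_n$. Thus NML exists at all horizons exactly when $R_1<\infty$. We say that $\M$ has \emph{ratio bound} $B\ge1$ if $P\le e^BP'$ for all $P,P'\in\M$.

A \emph{prior} $\pi$ is a probability measure on the set of all distributions on $\X$. Its \emph{Bayesian strategy} is $\int q^n\,d\pi(q)$, and we write $\Reg_n(\pi,P)$ for the regret of this strategy. As in \citet{TB}, the prior may leave the model; Example~\ref{ex:proper} shows that it must be allowed to. Like a Dirichlet process, it may charge discrete distributions.

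For comparison, here is the classical bound. Symmetrize $Q$, which does not increase any regret, and let $\pi$ be the law of the empirical distribution under $Q$. Drawing $n$ of $N$ indices with replacement produces no repetition with probability $\prod_{i<n}(1-i/N)$. Hence
\begin{equation}\label{eq:df}
\Reg_n(\pi,P)\le\Reg_N(Q,P)-\sum_{i<n}\ln(1-i/N).
\end{equation}
The excess tends to zero only if $N/n^2\to\infty$.

Throughout, $C$ and $c$ are positive absolute constants whose values may change from line to line.

\section{Main Results}\label{sec:main}

We first treat models with a ratio bound and then remove that assumption by smoothing. Lemma~\ref{lem:master} and the two upper bounds are proved here, since they show how the argument fits together.

\subsection{Definitions}\label{sec:defs}

In this subsection and the next, $\X$ is finite and $\{p_\theta\}$ is a finite model of strictly positive mass functions with ratio bound $B$. We fix $n$, $N$ and $Q$, and assume that every $\ell_\theta=\Reg_N(Q,p_\theta)$ is finite.

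Operations on functions on $\X$ are pointwise, and $\ip fg=\sum_xf(x)g(x)$. A \emph{count vector} is a function $v:\X\to\{0,1,2,\ldots\}$. We write
\[
|v|=\sum_xv(x),\qquad f^v=\prod_xf(x)^{v(x)},\qquad v!=\prod_xv(x)!,\qquad (v)_t=\frac{v!}{(v-t)!},\qquad\binom vt=\frac{(v)_t}{t!},
\]
with $(v)_t=0$ unless $t\le v$. Entropy, mutual information and relative entropy are denoted by $H$, $I$ and $D$. The law $\Poi(b)$ has independent Poisson coordinates, with mass function $\Poi(v;b)=e^{-\ip1b}b^v/v!$. Setting $\kappa(a,b)=a\ln(a/b)-a+b$, we have
\begin{equation}\label{eq:kappa}
D(\Poi(a)\|\Poi(b))=\ip1{\kappa(a,b)},\qquad(\sqrt a-\sqrt b)^2\le\kappa(a,b)\le(a-b)^2/b.
\end{equation}

By duality we may let the adversary move first, at random. So fix a joint law of an expert $\theta_0$ and a count vector $X$ with $|X|=n$, which represents the data. The regret of the best Bayesian reply is
\[
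\beta=\inf_\pi\E\ln\frac{p_{\theta_0}^X}{\int q^X\,d\pi(q)}.
\]
Our goal is an upper bound on
\[
\Delta=\beta-\E\ell_{\theta_0}-B2^{-N/2}.
\]

We will generate artificial data to be shown to $Q$. A \emph{ghost sample} is a finite list $U=(U_1,\ldots,U_k)$ of random count vectors, together with deterministic \emph{nominal sizes} $m_1,\ldots,m_k>0$. We put $|U|=\sum_i|U_i|$ and
\[
\Pi_\theta(U)=\prod_i\Poi(U_i;m_ip_\theta).
\]
The actual law of $U$ need not be Poisson. Its \emph{length} is $\ln\E2^{|U|}$, which we always take to be finite.

\begin{definition}[configuration]
A \emph{configuration} consists of a ghost sample $U$, a discrete random triple $\omega=(\theta,S,g)$, and a mass function $r$ determined by $U$. These are defined jointly with $X$ and satisfy:
\begin{enumerate}
\item[(i)] $\theta$ has the same law as $\theta_0$, and $r$ lies in the convex hull of the model;
\item[(ii)] $S\le X$ is a count vector, $g:\X\to[0,8]$, and $\E[X-S\mid U,\omega]=ngp_\theta$;
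\item[(iii)] $\E\ip X{\ln p_\theta}+\E\ln\Pi_\theta(U)+H(U\mid X)\ge\E\ip X{\ln p_{\theta_0}}$.
\end{enumerate}
Its \emph{discrepancy} $s$ and its \emph{uncertainty} $d$ are
\[
s=\E|S|+n\,\E\ip{p_\theta}{(g-1)^2},\qquad d=\E D(p_\theta\|r).
\]
\end{definition}

Condition (iii) says that $\theta$ is an adequate substitute for $\theta_0$ once the ghost sample is taken into account. The discrepancy is small if, apart from a few exceptional outcomes $S$, the conditional mean of the data is close to $np_\theta$. The uncertainty is small if $p_\theta$ can be estimated from the ghost sample.

For example, let $U$ be empty, and take $\theta=\theta_0$, $S=X$, $g=0$ and $r=\E p_{\theta_0}$. This \emph{initial configuration} has $s=2n$ and $d\le B$.

\subsection{Lemmas that Compare Bayesian and Arbitrary Strategies}

The first lemma turns a configuration into a bound on $\Delta$. The prior may use an additional variable $Y$, and $Q$ may be shown an additional block $V$.

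\begin{lemma}\label{lem:master}
Take a configuration, a number $m>0$, and a random count vector $V$ with $\ln\E2^{|U|+|V|}\le N/3$. Let $Y$ be a discrete random variable and $q$ a mass function determined by $(U,Y)$. Then
\begin{equation}\label{eq:master}
\Delta\le\E\ip X{\ln\frac{p_\theta}q}+I(X;Y\mid U)-\E\ln\frac{\Poi(V;mp_\theta)}{\Pr(V\mid U)}.
\end{equation}
\end{lemma}

\begin{proof}
Use the law of $q$ as the prior. For each value $v$ of $X$, change measure from the law of $(U,Y)$ to its conditional law given $X=v$, and apply Jensen's inequality to $\ln\E q^v$. Averaging over $v$ gives
\[
\beta\le\E\ip X{\ln p_{\theta_0}}-\E\ip X{\ln q}+I(X;U)+I(X;Y\mid U).
\]
By (iii),
\begin{equation}\label{eq:bayesside}
\beta\le\E\ip X{\ln\frac{p_\theta}q}+I(X;Y\mid U)+\E\ln\Pi_\theta(U)+H(U).
\end{equation}

Now extend $Q$ beyond round $N$ by following one fixed expert. After $M$ rounds its regret against $p_\theta$ is at most $\ell_\theta+B(M-N)_+$. Draw independent Poisson lengths with means $m_1,\ldots,m_k,m$, cut a sequence from the extended $Q$ into blocks of these lengths, and record the counts in each block. The resulting law $\widetilde Q$ satisfies
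\[
\Pi_\theta(u)\,\Poi(v;mp_\theta)\le e^{\ell_\theta+B(|u|+|v|-N)_+}\,\widetilde Q(u,v)
\]
for all $\theta,u,v$. We have $-\E\ln\widetilde Q(U,V)\ge H(U,V)$, and
\[
\E(|U|+|V|-N)_+\le2^{-N}e^{N/3}\le2^{-N/2}.
\]
Taking logarithms and expectations and using (i), we obtain
\[
\E\ln\Pi_\theta(U)+H(U)+\E\ln\frac{\Poi(V;mp_\theta)}{\Pr(V\mid U)}\le\E\ell_{\theta_0}+B2^{-N/2}.
\]
Together with (\ref{eq:bayesside}), this proves the lemma.
\end{proof}

We use two operations on configurations. Unless $\Delta$ is already negative, the first reduces the uncertainty and the second reduces the discrepancy. A superscript $+$ refers to the new configuration.

\begin{lemma}[sampling]\label{lem:sample}
Let $m>0$. For every configuration of length $\lambda\le N/3-m$ there is one of length at most $\lambda+m$ with $s^+=s$ and
\[
\Delta+md^+\le CB(s+nd).
\]
\end{lemma}

\begin{proofsketch}
Append an ordinary Poisson sample from $p_\theta$, and let $r^+$ be the posterior mean. In (\ref{eq:master}) with $q=r$, the first term is at most $CB(s+nd)$ and the subtracted term is at least $md^+$.
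\end{proofsketch}

The second operation needs a way to choose the exceptional outcomes. The next lemma provides one. It plays the same role as the density-restoring partitions of \citet{GPW}.

\begin{lemma}\label{lem:kelly}
Let $A$ be a random count vector with $|A|\le n$, and let $b:\X\to(0,\infty)$. There is a random count vector $T\le A$ such that
\[
\E[A-T\mid T]\le b\qquad\text{and}\qquad I(A;T)\le\E\ln\frac{(A)_T}{b^T}.
\]
\end{lemma}

\begin{proofsketch}
Treat $(A)_t/b^t$ as the return of an asset $t$. Both claims follow from the optimality conditions for the log-optimal portfolio.
\end{proofsketch}

\begin{lemma}[exchange]\label{lem:exchange}
Let $m\ge30nB$. For every configuration of length $\lambda\le N/3-3m$ there is one of length at most $\lambda+3m$ with $d^+=d$ and
\[
\Delta+\frac{s^+}{16}\le C\Big(\frac{nB}m\,s+\sqrt{s\,nd}+Bnd\Big).
\]
\end{lemma}

\begin{proofsketch}
Mix the exceptional outcomes $S$ into a large sample $W$ from a slightly tilted version of $p_\theta$. Then redraw $\omega$ from its posterior given $U$ and $W+S$. On average, the new expert fits $W+S$ as well as the old one, but it may fit $X-S$ worse. This loss is repaid by a second sample, drawn from the new expert with the opposite tilt. Only the sum of the two samples joins the ghost sample, so the tilts cancel and (iii) is preserved.

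For the new expert, we keep as exceptional the outcomes shared by the old and the redrawn $S$, together with those chosen by Lemma~\ref{lem:kelly}. Each of them improves the bound (\ref{eq:master}) by a constant, which produces the term $s^+/16$.
\end{proofsketch}

\subsection{From Bounded Likelihood Ratios to the Main Theorem}

We now return to general outcome spaces and infinite models.

\begin{lemma}\label{lem:reduce}
Fix $n$, $N$ and $B$. Suppose that $\beta\le\E\ell_{\theta_0}+\varepsilon$ in every instance of the setting of Section~\ref{sec:defs}. Then for every model $\M$ with ratio bound $B$ and every $Q$, some prior satisfies $\Reg_n(\pi,P)\le\Reg_N(Q,P)+\varepsilon$ for all $P\in\M$.
\end{lemma}

\begin{proofsketch}
A separating hyperplane handles the finite case. Weak compactness of the set of priors handles the rest.
\end{proofsketch}

\begin{theorem}\label{thm:bounded}
Let $\M$ have ratio bound $B$, let $n,N\ge1$, and let $Q$ be any strategy for $N$ rounds. There is a prior $\pi$ such that, for all $P\in\M$,
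\[
\Reg_n(\pi,P)\le\Reg_N(Q,P)+CnB^2\exp\Big(-\frac{cN}{nB^2}\Big).
\]
\end{theorem}

\begin{proof}
Let $m=\Lambda nB^2$, where $\Lambda\ge30$ is an absolute constant chosen below. If $N<12m$, a prior concentrated on one expert suffices, because its regret is at most $nB$. Otherwise let $J=\lfloor N/(12m)\rfloor-1\ge0$. By Lemma~\ref{lem:reduce} it is enough to prove $\Delta\le CnB^22^{-J}$, and we may assume $\Delta\ge0$.

Write $\sigma=s+nd$. Apply Lemma~\ref{lem:sample} and then Lemma~\ref{lem:exchange}. The first gives $nd^+\le C\sigma/(\Lambda B)$. The second keeps this uncertainty and gives
\[
s^+\le C\Big(\frac s{\Lambda B}+\sqrt{s\,nd^+}+Bnd^+\Big)\le\frac{C\sigma}{\sqrt\Lambda}.
\]
Choose $\Lambda$ so that $s^++nd^+\le\sigma/2$. The two operations increase the length by at most $4m$.

The initial configuration has length $0$ and $\sigma\le3nB$. Since $4m(J+1)\le N/3$, we can perform the two operations $J$ times and then apply Lemma~\ref{lem:sample} once more. That last application gives $\Delta\le CB\cdot3nB2^{-J}$.
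\end{proof}

For fixed $B$, this bound has the right form.

\begin{theorem}\label{thm:lower}
For all $n\ge2$ and $N\ge1$ there is a finite model with ratio bound $1$ in which every prior satisfies
\[
\max_{P\in\M}\Reg_n(\pi,P)\ge R_N+\frac n3\Big(1-\frac1n\Big)^N.
\]
\end{theorem}

\begin{proofsketch}
Divide a large alphabet into $n$ rows, and let each expert favour one letter per row. An individual sequence can visit all the rows in $n$ rounds, and no i.i.d.\ distribution can exploit this regularity. The Shtarkov sum is governed by random sequences, which after $N$ rounds still miss about $n(1-1/n)^N$ rows.
\end{proofsketch}

Consider the worst case over models with a given ratio bound. The excess regret tends to infinity if $N\le(1-\eta)n\ln n$ for a fixed $\eta>0$. It tends to zero if $N\ge CB^2n\ln n$. The threshold is therefore of order $n\ln n$.

We can now state the main theorem. Its only assumption is that NML exists.

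\begin{theorem}\label{thm:main}
Let $\M$ be any model with $R_1<\infty$. Let $n\ge1$, $0<\varepsilon\le1$, and
\[
N\ge Cn\Big(R_1+\ln\frac{4n}\varepsilon\Big)^3.
\]
For every strategy $Q$ for $N$ rounds there is a prior $\pi$ with
\[
\Reg_n(\pi,P)\le\Reg_N(Q,P)+\varepsilon\qquad\text{for all }P\in\M.
\]
In particular, some Bayesian strategy has worst-case regret at most $R_N+\varepsilon$ after $n$ rounds.
\end{theorem}

\begin{proof}
Let $P_0$ be NML for one round, so that $P\le e^{R_1}P_0$ for all $P\in\M$. Put $\delta=\varepsilon/(4n)$ and $P_\delta=(1-\delta)P+\delta P_0$. Then $\delta P_0\le P_\delta\le e^{R_1}P_0$, so the model $\{P_\delta\}$ has ratio bound $B=R_1+\ln(4n/\varepsilon)$.

Form $Q_\delta$ from $Q$ by replacing each outcome, independently with probability $\delta$, by a fresh draw from $P_0$. This kernel sends $P^N$ to $P_\delta^N$, so $\Reg_N(Q_\delta,P_\delta)\le\Reg_N(Q,P)$.

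Apply Theorem~\ref{thm:bounded} to $\{P_\delta\}$ and $Q_\delta$. Since $n/\varepsilon\le e^B$, its error term is at most $\varepsilon/2$ when $N\ge CnB^3$ with $C$ large enough. Finally, $P^n\le(1-\delta)^{-n}P_\delta^n\le e^{\varepsilon/2}P_\delta^n$.
\end{proof}

The prior in Theorem~\ref{thm:main} depends on $n$. This dependence is cheap to remove.

\begin{corollary}\label{cor:anytime}
Let $R_1<\infty$ and $N(n)=\lceil Cn(R_1+\ln8n)^3\rceil$. There is a single prior $\pi$ such that, for every $n$,
\[
\sup_{P\in\M}\Reg_n(\pi,P)\le R_{N(n)}+2\ln\log_2(4n)+1.
\]
\end{corollary}

\begin{proof}
Let $\pi_k$ be the prior of Theorem~\ref{thm:main} for $2^k$ rounds, with $\varepsilon=1$, the smallest admissible $N$, and $Q$ equal to NML. Set $\pi=\sum_{k\ge1}\pi_k/(k(k+1))$. For $2^{k-1}\le n<2^k$, keep only the $k$th term and use the monotonicity of regret.
\end{proof}

For instance, if $R_n=a\ln n+O(\ln\ln n)$, then one horizon-independent Bayesian strategy has regret $R_n+O(\ln\ln n)$ on all sequences. The model may be singular or nonsmooth. In every model with $R_1<\infty$, the bound is at most $O(\ln^3n)\,R_n+O(\ln\ln n)$.

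\begin{example}\label{ex:proper}
These results fail for priors confined to the model, even when the model is convex. Let $L\ge2$, $k=L^4$ and $\X=\{1,\ldots,L\}\times\{-1,1\}$, and consider
\[
p_\theta(i,y)=\frac{1+y\theta_i}{2L},\qquad\theta\in[-1/k,1/k]^L.
\]
For $n=L^5$ and $N=n^{7/5}$ we have $R_N\le2$. Yet every prior on the model has worst-case regret at least $n^{1/5}/2$ after $n$ rounds. The calculation is in the appendix.
\end{example}

\section{Discussion}\label{sec:disc}

\citet{BGHHK} showed that exact agreement between Bayesian and minimax prediction is exceptional. Theorem~\ref{thm:main} shows that the disagreement is never worth more than a polylogarithmic factor in the horizon. Theorem~\ref{thm:lower} shows that a logarithmic factor can be necessary. The improvement over (\ref{eq:df}) is possible because we reproduce only the guarantees of $Q$ against i.i.d.\ experts, and do not approximate $Q$ itself.

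Several questions remain. Without a ratio bound, our argument needs $N$ of order $n\ln^3n$, while the lower bound is of order $n\ln n$. We expect the latter to be correct. When $R_1=\infty$, as in the conditional setting of \citet{BGHHK}, the theorem applies to each submodel with an integrable envelope, but not to the full model at once. Lastly, the prior comes from duality and compactness, so the proof gives no efficient way to construct it.

\section*{Appendix}

We use one elementary estimate twice. If $|t|\le B$, then $|t|\le CB|1-e^{-t/2}|$. Taking $t=\ln(p_\theta/r)$ and using (\ref{eq:kappa}), we see that every configuration satisfies
\begin{equation}\label{eq:logsq}
\E\ip{p_\theta}{\ln^2(p_\theta/r)}\le CB^2d.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Given $(X,U,\omega)$, draw $V\sim\Poi(mp_\theta)$. Let $U^+=(U,V)$, where $V$ has nominal size $m$. Let $\omega^+=\omega$ and $r^+=\E[p_\theta\mid U^+]$. Conditions (i) and (ii) hold, $s$ is unchanged, and the length increases by $m$. Condition (iii) holds because
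\[
H(V\mid X,U)\ge H(V\mid\theta)=-\E\ln\Poi(V;mp_\theta).
\]
Lemma~\ref{lem:master}, with $Y$ constant and $q=r$, gives $\Delta\le\E\ip X{\ln(p_\theta/r)}-I(\theta;V\mid U)$. By (ii), the Cauchy--Schwarz inequality and (\ref{eq:logsq}),
\[
\E\ip X{\ln\frac{p_\theta}r}=\E\ip S{\ln\frac{p_\theta}r}+n\E\ip{p_\theta}{(g-1)\ln\frac{p_\theta}r}+nd\le Bs+CB\sqrt{s\,nd}+nd.
\]

It remains to show that $I(\theta;V\mid U)\ge md^+$. This is a Poisson version of a standard risk bound \citep{YB}. Write $V$ as the counts of $Z_1,\ldots,Z_M$, where the $Z_i$ are drawn from $p_\theta$ and $M$ is an independent Poisson variable with mean $m$. Put
\[
d_i=\E D\big(p_\theta\,\big\|\,\E[p_\theta\mid U,Z^i]\big)=I(\theta;Z_{i+1}\mid U,Z^i).
\]
The posterior mean minimizes the expected divergence, so $d_i$ is nonincreasing. Since the counts are sufficient for $\theta$,
\[
I(\theta;V\mid U)=\E\sum_{i<M}d_i\ge\E[Md_{M-1}]=m\,\E d_M=md^+.\qedhere
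\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kelly}]
For a mass function $w$ on $\{t:|t|\le n\}$, put $F(A)=\sum_tw(t)(A)_t/b^t$. Choose $w$ to maximize $\E\ln F(A)$. The point mass at $0$ gives the value $0$, so $\E\ln F(A)\ge0$ and $F(A)>0$ almost surely. Differentiating in the direction of the point mass at $t$ gives the portfolio conditions \citep[Section~16.2]{CT}
\[
G(t):=\E\frac{(A)_t}{b^tF(A)}\le1.
\]
For $|t|>n$ this holds trivially. Since $\sum_tw(t)G(t)=1$, we have $G=1$ on the support of $w$.

Define $T$ by $\Pr(T=t\mid A)=w(t)(A)_t/(b^tF(A))$. Then $T\le A$ and $T$ has law $w$. Hence
\[
I(A;T)=\E\ln\frac{(A)_T}{b^T}-\E\ln F(A),
\]
which gives the second claim. Let $e_x$ be the unit count vector at $x$. Since $(A)_t\,(A-t)(x)=(A)_{t+e_x}$,
\[
\E[(A-T)(x)\mid T=t]=b(x)\,G(t+e_x)\le b(x).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exchange}]
\emph{Construction.} Write $p=p_\theta$ and define the tilt
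\[
\phi=n(g-1)+8n\ln(p/r).
\]
It satisfies $|\phi|\le15nB\le m/2$. Given $(U,\omega)$, and independently of $X$, do the following.
\begin{enumerate}
\item Draw $W\sim\Poi((m+\phi)p)$, and set $V=W+S$.
\item Draw $\omega'=(\theta',S',g')$ from the conditional law of $\omega$ given $(U,V)$. Then $S'\le V$. Let $p'$ and $\phi'$ be the functions $p$ and $\phi$ computed from $(U,\omega')$.
\item For each $x$, select $S'(x)$ of the $V(x)$ copies of $x$, uniformly without replacement. Let $T(x)$ count the selected copies that came from $S$. Then $T\le S$ and $T\le S'$.
\item Draw $Z\sim\Poi((m-\phi)p')$. Note that this uses the old tilt and the new expert.
\end{enumerate}
By step~2,
\begin{equation}\label{eq:sym}
(U,V,\omega,\omega')\quad\text{and}\quad(U,V,\omega',\omega)\quad\text{have the same law.}
\end{equation}

Let $Y=(W,\omega',T,Z)$. Conditionally on $(U,Y)$, apply Lemma~\ref{lem:kelly} to $A=X-T$ with $b=8np'$, and call the result $T^*$. The new configuration is
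\[
U^+=(U,W+Z),\quad\theta^+=\theta',\quad r^+=r,\quad S^+=T+T^*,\quad g^+=\frac{\E[X-S^+\mid U,Y,T^*]}{np'},
\]
where the block $W+Z$ has nominal size $2m$.

Condition (i) and the equality $d^+=d$ follow from (\ref{eq:sym}). Lemma~\ref{lem:kelly} gives $0\le g^+\le8$. Since $(U^+,\omega^+)$ is a function of $(U,Y,T^*)$, condition (ii) follows by the tower property. Each of $|W|$ and $|Z|$ is conditionally Poisson with mean at most $3m/2$, so the length increases by at most $3m$. Also $\ln\E2^{|U|+|V|}\le\lambda+3m/2+n\le N/3$, so Lemma~\ref{lem:master} applies to $V$.

\medskip\noindent\emph{The loss on $X-S$.} We claim that
\begin{equation}\label{eq:repay}
\E\ip{X-S}{\ln(p/p')}\le\E\ip\phi{p-p'}.
\end{equation}
Given $(U,\omega)$, the variables $X$ and $\omega'$ are independent. By (ii) and $g\le8$, the left side equals
\[
n\E\ip{gp}{\ln(p/p')}=n\E\ip g{p-p'}+n\E\ip g{\kappa(p,p')}\le n\E\ip{g-1}{p-p'}+8n\E D(p\|p').
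\]
By (\ref{eq:sym}), $\E\ip{p'}{\ln(p/r)}=\E\ip p{\ln(p'/r)}$. Hence $\E D(p\|p')=\E\ip{\ln(p/r)}{p-p'}$, and (\ref{eq:repay}) follows.

\medskip\noindent\emph{Condition (iii).} By (\ref{eq:sym}), $\E\ln\Pi_{\theta'}(U)=\E\ln\Pi_\theta(U)$. The left side of (iii) therefore changes by
\[
\Gamma=\E\ip X{\ln(p'/p)}+\E\ln\Poi(W+Z;2mp')+H(W+Z\mid X,U).
\]
Let $\nu$ be the conditional law of $W+Z$ given $(X,U,\omega)$. Conditioning the entropy also on $\omega$ gives
\[
\Gamma\ge\E\ip{X+W+Z}{\ln(p'/p)}-\E D(\nu\,\|\,\Poi(2mp)).
\]
If step~4 used $p$ in place of $p'$, then $\nu$ would be exactly $\Poi(2mp)$. So the data processing inequality and (\ref{eq:kappa}) give
\[
\E D(\nu\,\|\,\Poi(2mp))\le\E\ip{m-\phi}{\kappa(p',p)}=\E\ip Z{\ln(p'/p)}-\E\ip\phi{p-p'}.
\]
Moreover, $\E\ip{W+S}{\ln(p'/p)}=0$ by (\ref{eq:sym}). Using (\ref{eq:repay}), we conclude that
\[
\Gamma\ge\E\ip{X-S}{\ln(p'/p)}+\E\ip\phi{p-p'}\ge0.
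\]

\medskip\noindent\emph{The information in $Y$.} Let $\rho$ be the conditional law of $\omega$ given $U$. By Bayes' rule, the conditional mass function of $Y$ given $(U,\omega)$ is
\[
f(Y)=\Poi(W;(m+\phi)p)\,\frac{\rho(\omega')\,\Poi(V-S';(m+\phi')p')}{\Pr(V\mid U)}\,\frac{\binom ST\binom W{S'-T}}{\binom V{S'}}\,\Poi(Z;(m-\phi)p').
\]
We compare it with a law that depends on $U$ only. Let $\alpha=8n/m\le1/2$. Draw $\omega'$ from $\rho$, and form $T$ by keeping each point of $S'$ with probability $\alpha$. Then draw $W_0\sim\Poi((m+\phi')p')$ and $Z\sim\Poi(mp')$, and set $W=W_0+S'-T$. The mass function of this law is
\[
f_0(Y)=\rho(\omega')\binom{S'}T\alpha^{|T|}(1-\alpha)^{|S'|-|T|}\,\Poi(W_0;(m+\phi')p')\,\Poi(Z;mp').
\]
Since $Y$ is independent of $X$ given $(U,\omega)$,
\[
I(X;Y\mid U)\le I(\omega;Y\mid U)\le\E\ln\frac{f(Y)}{f_0(Y)}.
\]
With $W_0=W-S'+T$, we have $V-S'=W_0+S-T$ and
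\[
\frac{\binom ST\binom W{S'-T}}{\binom V{S'}\binom{S'}T}=(S)_T\,\frac{W!\,(V-S')!}{W_0!\,V!}.
\]
These factorials cancel those in the Poisson probabilities, and we obtain
\begin{align*}
\frac{f(Y)}{f_0(Y)}\cdot\frac{\Pr(V\mid U)}{\Poi(V;mp)}
={}&\frac{\Poi(W;(m+\phi)p)}{\Poi(W;mp)}\cdot\frac{\Poi(Z;(m-\phi)p')}{\Poi(Z;mp')}\\
&\times\frac{(1+\phi'/m)^{S-T}}{(1-\alpha)^{|S'|-|T|}}\cdot\Big(\frac{p'}p\Big)^S\cdot\frac{(S)_T}{(8np')^T}.
\end{align*}
Put $\Phi=\E\ip{p+p'}{\phi^2}$. By (\ref{eq:kappa}), the expected logarithms of the first two factors sum to at most $\Phi/m$. Since $\E|S'|=\E|S|\le s$, that of the third is at most $(15nB/m+2\alpha)s\le31nBs/m$. Thus
\begin{equation}\label{eq:info}
I(X;Y\mid U)-\E\ln\frac{\Poi(V;mp)}{\Pr(V\mid U)}\le\frac{\Phi+31nBs}m+\E\ip S{\ln\frac{p'}p}+\E\ln\frac{(S)_T}{(8np')^T}.
\end{equation}

\medskip\noindent\emph{The gain from the new discrepancy.} Let $\bar X=\E[X\mid U,Y,T^*]=S^++ng^+p'$. Note that $(S)_T(X-T)_{T^*}\le X^{S^+}$. Lemma~\ref{lem:kelly} and the conditional Jensen inequality give
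\[
\E\ln\frac{(S)_T}{(8np')^T}+I(X;T^*\mid U,Y)\le\E\ip{S^+}{\ln\frac X{8np'}}\le\E\ip{S^+}{\ln\frac{\bar X}{8np'}}.
\]
Apply Lemma~\ref{lem:master} with the variable $(Y,T^*)$ and with $q=\bar X/n$. By (\ref{eq:info}), the last display and (\ref{eq:repay}),
\begin{equation}\label{eq:almost}
\Delta\le\frac{\Phi+31nBs}m+\E\ip\phi{p-p'}-\E\Big[|S^+|\ln8+\ip{\bar X-S^+}{\ln\frac{\bar X}{np'}}\Big].
\end{equation}
We have $\bar X\ge ng^+p'$ and $n\ip{p'}{g^+}=n-|S^+|$. The expression in square brackets is therefore at least
\[
|S^+|\ln8+n\ip{p'}{g^+\ln g^+}=(\ln8-1)|S^+|+n\ip{p'}{\kappa(g^+,1)}.
\]
Since $\kappa(t,1)\ge(t-1)^2/16$ on $[0,8]$, its expectation is at least $s^+/16$.

\medskip\noindent\emph{The error terms.} Let $h=\E\sum_x(\sqrt{p(x)}-\sqrt{p'(x)})^2$. Comparing both $p$ and $p'$ with $r$ gives $h\le4d$. By (\ref{eq:logsq}), $\E\ip p{\phi^2}\le C(ns+n^2B^2d)$. Since $p'\le2p+2(\sqrt{p'}-\sqrt p)^2$ and $|\phi|\le15nB$, it follows that
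\[
\Phi\le C(ns+n^2B^2d).
\]
As $m\ge nB$, this gives $\Phi/m\le C(ns/m+Bnd)$. Finally, by the Cauchy--Schwarz inequality,
\[
\E\ip\phi{p-p'}\le\sqrt{2\Phi h}\le C\big(\sqrt{s\,nd}+Bnd\big).
\]
Substituting these bounds into (\ref{eq:almost}) proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
Experts against which $Q$ has infinite regret can be discarded.

First let $\X$ and $\M$ be finite. All experts have the same support, and we restrict the alphabet to it. Any mass that $Q$ puts on other sequences can be moved into the restricted space without increasing regret.

Consider real arrays $z$ indexed by pairs $(\theta,v)$ with $|v|=n$. Let $\mathcal K$ be the set of arrays for which some prior satisfies
\[
z(\theta,v)\ge\ln\frac{p_\theta^v}{\int q^v\,d\pi(q)}\qquad\text{for all }(\theta,v).
\]
This set is nonempty, convex and closed, and it is preserved by increasing coordinates.

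Suppose that the array $(\ell_\theta+\varepsilon)$ is not in $\mathcal K$. A strictly separating functional has nonnegative coefficients, so we can normalize it to a law for $(\theta_0,X)$. Then $\inf_{z\in\mathcal K}\E z(\theta_0,X)>\E\ell_{\theta_0}+\varepsilon$. This infimum equals $\beta$, since any prior can be mixed with an arbitrarily small mass at one expert to make all entries finite. This contradicts the hypothesis.

In general, identify $\X$ with a closed subset of $\{0,1\}^{\mathbb N}$ by a Borel isomorphism. The priors then form a weakly compact set. For $P\in\M$ and a clopen set $A\subseteq\X^n$, the constraint
\[
P^n(A)\le e^{\Reg_N(Q,P)+\varepsilon}\int q^n(A)\,d\pi(q)
\]
defines a closed set of priors. Finitely many such constraints involve finitely many experts and, for some $k$, only the first $k$ bits of each outcome. Apply the finite case to these truncated outcomes, and lift the prior by choosing one point of $\X$ for each possible truncation. The lifted prior satisfies the given constraints. By compactness, some prior satisfies all constraints. The monotone class theorem extends the inequalities from clopen sets to Borel sets.
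\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\X=\{1,\ldots,n\}\times\{1,\ldots,L\}$, and call the first coordinate the row. For $\theta\in\{1,\ldots,L\}^n$, let
\[
p_\theta(i,y)=\frac{2^{\mathbf 1[y=\theta_i]}}{n(L+1)}.
\]
All likelihood ratios are at most $2$.

Consider the sequences $((1,\theta_1),\ldots,(n,\theta_n))$. For any $q$, the inequality of arithmetic and geometric means gives
\[
\sum_\theta\prod_iq(i,\theta_i)=\prod_iq(\text{row }i)\le n^{-n}.
\]
So every Bayesian strategy gives one of these sequences probability at most $(nL)^{-n}$. Its regret is at least $n\ln(2L/(L+1))$, which tends to $n\ln2$ as $L\to\infty$.

Now draw $N$ letters uniformly, and let $M$ be the number of rows visited. The maximum likelihood divided by $(nL)^{-N}$ is at most $2^M$ if the letters are distinct, and at most $2^N$ in any case. The probability of a repetition tends to $0$ as $L\to\infty$. Hence $\limsup_Le^{R_N}\le\E2^M$.

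Multinomial counts are negatively associated \citep{JP}. In particular, the expectation of a product of nonnegative nondecreasing functions of distinct counts is at most the product of the expectations. Thus $\E2^M\le(2-(1-1/n)^N)^n$, and
\[
\limsup_{L\to\infty}R_N\le n\ln2-\frac n2\Big(1-\frac1n\Big)^N.
\]
Any sufficiently large $L$ gives the theorem.
\end{proof}

\begin{proof}[Calculation for Example~\ref{ex:proper}]
Draw $N$ letters uniformly, and let $D_i$ be the count of $(i,1)$ minus the count of $(i,-1)$. Put $F=k^{-1}\sum_i|D_i|$. Since $1+t\le e^t$, we have $e^{R_N}\le\E e^F$. Also $\E F\le\sqrt{NL}/k$, because $\E D_i^2=N/L$.

If a function $F$ of $N$ independent variables changes by at most $a$ when one variable changes, then $\ln\E e^F\le\E F+Na^2/8$ \citep{McD}. Here $a=2/k$. With $k=L^4$ and $N=L^7$,
\[
R_N\le\frac{\sqrt{NL}}k+\frac N{2k^2}\le2.
\]

For $y\in\{-1,1\}^L$, consider a sequence with $k$ copies of each $(i,y_i)$. It has length $n$ and maximum likelihood $(2L)^{-n}(1+1/k)^n$. For any $\theta$, the average of its likelihood over $y$ is at most
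\[
(2L)^{-n}\Big(\frac{(1+1/k)^k+(1-1/k)^k}2\Big)^L.
\]
The same bound holds for every mixture over the model. Since $((k-1)/(k+1))^k\le e^{-2}$, some $y$ forces regret at least $L\ln(2/(1+e^{-2}))\ge L/2$.
\end{proof}

\end{document}
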